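\documentclass[10pt,english,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{A Short Proof of the Second Order Poisson-Charlier Bound on
Information Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harremo{\"e}s, Johnson and Kontoyiannis showed that if a distribution on the
non-negative integers has a non-positive second Poisson-Charlier moment, then
its information divergence from the Poisson distribution is at least half the
square of that moment. Their proof has six sub-cases, which are settled
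numerically. In this paper we give a short proof with no division into cases
and no numerical calculations. It covers every value of the Poisson parameter
and assumes nothing about the mean. The main step is to write the derivative
of a partition function along a suitable curve as minus a sum of squares.
\end{abstract}

\section{Introduction and preliminaries}

\IEEEPARstart{T}{he} error in a Poisson approximation is traditionally
measured in total variation \cite{Barbour1992}, but it can also be measured by
information divergence \cite{Harremoes2004,Kontoyiannis2005}. In their work on
the rate of convergence in the Law of Thin Numbers, Harremo{\"e}s, Johnson and
Kontoyiannis \cite{HJK} bounded the divergence from below by moments of
orthogonal polynomials. Our purpose is to give a simpler proof of their main
inequality.

Throughout, $\lambda>0$ and $\Po(\lambda)$ is the Poisson distribution with
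point probabilities $\Po(\lambda,x)=e^{-\lambda}\lambda^{x}/x!$. If $X$ has
distribution $P$ on $\mathbb{N}_{0}$ we write
$D(X\Vert Q)=\sum_{x}P(x)\ln\left(P(x)/Q(x)\right)$. Sums over $x$ run over
$\mathbb{N}_{0}$, and $x^{\underline{k}}=x(x-1)\cdots(x-k+1)$.

\begin{defn}
The normalized \emph{Poisson-Charlier polynomial} of order $k$ is
\begin{equation}
C_{k}^{\lambda}(x)=\left(\lambda^{k}k!\right)^{-1/2}
\sum_{\ell=0}^{k}\binom{k}{\ell}(-\lambda)^{k-\ell}x^{\underline{\ell}}.
\label{eq:charlier}
\end{equation}
In particular $C_{2}^{\lambda}(x)=q(x)/\left(2^{1/2}\lambda\right)$, where
\[
q(x)=x^{\underline{2}}-2\lambda x+\lambda^{2}.
\]
\end{defn}

Since $q$ is bounded below, $\E\left[C_{2}^{\lambda}(X)\right]$ is always
defined, possibly as $+\infty$. The result to be proved is the following.

\begin{thm}[{\cite[Thm.~19]{HJK}}]
\label{thm:main}Let $\lambda>0$ and let $X$ take values in $\mathbb{N}_{0}$.
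If $\E\left[C_{2}^{\lambda}(X)\right]\leq0$, then
\begin{equation}
D\left(X\Vert\Po(\lambda)\right)\geq
\frac{\E\left[C_{2}^{\lambda}(X)\right]^{2}}{2}.\label{eq:main}
\end{equation}
\end{thm}

When $X$ has mean $\lambda$ we have $\E[q(X)]=\Var(X)-\lambda$, so the theorem
contains a bound in terms of the variance.

\begin{cor}[{\cite[Thm.~3]{HJK}}]
\label{cor:var}If $X$ takes values in $\mathbb{N}_{0}$, $\E[X]=\lambda$ and
$\Var(X)\leq\lambda$, then
\[
D\left(X\Vert\Po(\lambda)\right)\geq
\frac{1}{4}\left(1-\frac{\Var(X)}{\lambda}\right)^{2}.
\]
\end{cor}

For the binomial distribution $\mathrm{Bi}(n,\lambda/n)$ the right hand side
is $\lambda^{2}/(4n^{2})$, and the divergence is asymptotic to this quantity
as $n\to\infty$ \cite{Harremoes2004}. Thus the constant in (\ref{eq:main})
cannot be improved.

The proof in \cite{HJK} compares the moment with a threshold
$\beta_{0}\approx-0.753$. Above the threshold it bounds the second derivative
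of the partition function of the exponential family generated by
$C_{2}^{\lambda}$, and below the threshold it uses Pinsker's inequality. Each
of the two cases is split into three ranges of $\lambda$, and the resulting
inequalities are checked numerically. The second derivative method has also
been applied to Gamma distributions \cite{Vignat2011} and to binomial
distributions \cite{Matus2020}, again with numerical checks. See
\cite[Sec.~VI]{Harremoes2022} for a later discussion. We know of no earlier
proof of Theorem \ref{thm:main} by a different method.

Here we let the coefficients of $x$ and $x^{\underline{2}}$ vary separately.
In the resulting two-parameter family a single differentiation along a
suitable curve is enough. The device of coupling a linear and a quadratic
parameter so that a derivative becomes a square is borrowed from Guerra's sum
rules for mean field spin systems \cite{Guerra2001,Genovese2008}. To produce
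the square we use the shift of summation index behind the Chen-Stein method
\cite{Barbour1992}, and the ratio $r_{t}$ that appears is, up to an affine
transformation, the scaled score function of \cite{Kontoyiannis2005}. The
passage from a partition function to a divergence is standard
\cite{Csiszar1975}. No result from these references is needed, and the only
property of divergence that we use is non-negativity.

Section \ref{sec:exp} contains the bound on the partition function. In Section
\ref{sec:lower} we deduce Theorem \ref{thm:main}, and we observe that its
conjectured extension to orders $k\geq3$ fails for small $\lambda$. Two
elementary inequalities are verified in the appendix.

\section{Inequalities in exponential families\label{sec:exp}}

For $\mu>0$, $\theta\in\mathbb{R}$ and $s>0$ put
\[
Z_{\mu}(\theta,s)=\sum_{x}\exp\left(\theta x-sx^{\underline{2}}\right)
\Po(\mu,x).
\]
This is the partition function of the exponential family based on $\Po(\mu)$
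with $x$ and $x^{\underline{2}}$ as sufficient statistics. It has an upper
bound that does not depend on $\mu$.

\begin{lem}
\label{lem:Z}For all $\mu>0$, $\theta\in\mathbb{R}$ and $s>0$,
\[
\ln Z_{\mu}(\theta,s)\leq\frac{\theta^{2}}{2\left(1-e^{-2s}\right)}.
\]
\end{lem}

\begin{proof}
Put $\nu=\theta/\left(1-e^{-2s}\right)$. For $t\geq0$ let
\[
w_{t}(x)=\exp\left(\left(1-e^{-2t}\right)\left(\nu x-\tfrac{\nu^{2}}{2}\right)
-tx^{\underline{2}}\right)\Po(\mu,x)
\]
and $W(t)=\sum_{x}w_{t}(x)$. Then $W(0)=1$, and the claim is that $W(s)\leq1$.
The ratio
\[
r_{t}(x)=\frac{(x+1)w_{t}(x+1)}{w_{t}(x)}
=\mu\exp\left(\left(1-e^{-2t}\right)\nu-2tx\right)
\]
satisfies $r_{t}(x+1)=e^{-2t}r_{t}(x)$. Shifting the index by one and by two
therefore gives
\begin{align*}
\sum_{x}x\,w_{t}(x) & =\sum_{x}r_{t}(x)w_{t}(x),\\
\sum_{x}x^{\underline{2}}\,w_{t}(x) & =e^{-2t}\sum_{x}r_{t}(x)^{2}w_{t}(x).
\end{align*}
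Hence
\begin{align*}
W'(t) & =\sum_{x}\left(e^{-2t}\left(2\nu x-\nu^{2}\right)
-x^{\underline{2}}\right)w_{t}(x)\\
 & =-e^{-2t}\sum_{x}\left(r_{t}(x)-\nu\right)^{2}w_{t}(x)\leq0.
\end{align*}
Termwise differentiation is allowed because, for all $t\geq0$, the terms in
the first line are dominated by the summable sequence
$(x+|\nu|)^{2}e^{|\nu|x}\Po(\mu,x)$.
\end{proof}

We also need two classical estimates. Each is a comparison of power series,
written out in the appendix.

\begin{lem}
\label{lem:elem}For $0\leq h<2$ and $s>0$,
\[
e^{h}-1\leq\frac{h}{1-h/2}\quad\text{and}\quad
\frac{2s}{1-e^{-2s}}\leq\left(1+\frac{s}{3}\right)^{3}.
\]
\end{lem}

\section{Lower bounds\label{sec:lower}}

The idea is to absorb part of the linear term of $q$ into the mean of the
Poisson distribution and to apply Lemma \ref{lem:Z} to what remains.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define $s\geq0$ by $\E[q(X)]=-2\lambda^{2}s$. The right hand side of
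(\ref{eq:main}) equals $\lambda^{2}s^{2}$, so we may assume that $s>0$. We
have $q(0)>0$, and for $x\geq1$
\[
q(x)=(x-1-\lambda)^{2}+(x-1)-2\lambda\geq-2\lambda.
\]
Taking the mean shows that $\lambda s\leq1$.

Let $Q(x)=e^{-sq(x)}\Po(\lambda,x)/Z$, where $Z$ is the normalizing constant.
Then
\begin{align}
D\left(X\Vert\Po(\lambda)\right) & =D(X\Vert Q)-s\E[q(X)]-\ln Z\nonumber\\
 & \geq2\lambda^{2}s^{2}-\ln Z,\label{eq:gibbs}
\end{align}
and it remains to show that $\ln Z\leq\lambda^{2}s^{2}$.

Put $u=1+s/3$ and write $2\lambda s=\theta+h$ with
\[
\theta=\frac{2\lambda s}{u},\qquad h=2\lambda s\left(1-\frac{1}{u}\right).
\]
For $\mu=\lambda e^{h}$ we have
$e^{hx}\Po(\lambda,x)=e^{\mu-\lambda}\Po(\mu,x)$, so
\begin{equation}
\ln Z=-\lambda^{2}s+\lambda\left(e^{h}-1\right)+\ln Z_{\mu}(\theta,s).
\label{eq:split}
\end{equation}
Since $\lambda s\leq1$ we have $1-h/2\geq1/u$, and Lemma \ref{lem:elem} gives
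\[
\lambda\left(e^{h}-1\right)\leq\lambda uh=\frac{2}{3}\lambda^{2}s^{2}.
\]
By Lemmas \ref{lem:Z} and \ref{lem:elem},
\[
\ln Z_{\mu}(\theta,s)\leq\frac{\lambda^{2}s}{u^{2}}\cdot\frac{2s}{1-e^{-2s}}
\leq\lambda^{2}su=\lambda^{2}s+\frac{1}{3}\lambda^{2}s^{2}.
\]
Inserting these two bounds in (\ref{eq:split}) gives
$\ln Z\leq\lambda^{2}s^{2}$.
\end{proof}

\begin{rem}
For Corollary \ref{cor:var}, Lemma \ref{lem:Z} alone is enough. Under the
assumptions of the corollary,
$\E\left[X^{\underline{2}}\right]=\lambda^{2}(1-p)$ with
$p=\left(\lambda-\Var(X)\right)/\lambda^{2}\in[0,1]$. Take $\mu=\lambda$ and
$\theta=\lambda\left(1-e^{-2s}\right)$. Arguing as in (\ref{eq:gibbs}) we get,
for every $s>0$,
\begin{align*}
D\left(X\Vert\Po(\lambda)\right)
 & \geq\theta\lambda-s\lambda^{2}(1-p)-\ln Z_{\lambda}(\theta,s)\\
 & \geq\frac{\lambda^{2}}{2}\left(1-e^{-2s}-2s(1-p)\right).
\end{align*}
Letting $e^{-2s}$ tend to $1-p$ gives
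\[
D\left(X\Vert\Po(\lambda)\right)\geq
\frac{\lambda^{2}}{2}\sum_{j=2}^{\infty}\frac{p^{j}}{j(j-1)}.
\]
The term $j=2$ is the bound in the corollary.
\end{rem}

In \cite[Conj.~17]{HJK} it was conjectured that Theorem \ref{thm:main} holds
with $C_{k}^{\lambda}$ in place of $C_{2}^{\lambda}$ for every $k$, still with
no condition on the mean of $X$. A numerical counterexample to the analogous
statement for Laguerre polynomials is given in \cite[Sec.~V]{Vignat2011}. In
the Poisson case a constant random variable will do.

\begin{prop}
Let $k\geq3$ and let $X=k-1$ with probability one. For all sufficiently small
$\lambda>0$ we have $\E\left[C_{k}^{\lambda}(X)\right]<0$ and
\[
D\left(X\Vert\Po(\lambda)\right)<
\frac{\E\left[C_{k}^{\lambda}(X)\right]^{2}}{2}.
\]
\end{prop}

\begin{proof}
At $x=k-1$ the term $\ell=k$ of the sum in (\ref{eq:charlier}) vanishes, the
term $\ell=k-1$ equals $-k!\,\lambda$, and the others are $O(\lambda^{2})$ as
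$\lambda\to0$. Hence
\[
C_{k}^{\lambda}(k-1)=-(k!)^{1/2}\lambda^{1-k/2}\left(1+O(\lambda)\right).
\]
Its square grows like $\lambda^{2-k}$, whereas the divergence
$\lambda+\ln\left((k-1)!\right)+(k-1)\ln(1/\lambda)$ grows only
logarithmically.
\end{proof}

This does not affect the local bound \cite[Thm.~18]{HJK}, which concerns
moments close to zero.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:elem}]
Since $j!\geq2^{j-1}$ for $j\geq1$,
\[
e^{h}-1\leq\sum_{j=1}^{\infty}\frac{h^{j}}{2^{j-1}}=\frac{h}{1-h/2}.
\]
Next, the coefficient of $s^{2j+1}/(2j+1)!$ is $1+2j$ in $s\cosh s$, and it is
$1+2j(2j+1)/3$ in $\left(1+s^{2}/3\right)\sinh s$. The former is at most the
latter for every $j\in\mathbb{N}_{0}$, and both functions are odd. Thus
$s\coth s\leq1+s^{2}/3$ for $s>0$, and
\[
\frac{2s}{1-e^{-2s}}=s+s\coth s\leq1+s+\frac{s^{2}}{3}
\leq\left(1+\frac{s}{3}\right)^{3}.
\]
\end{proof}

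\end{document}
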